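# A STRONGLY POLYNOMIAL ITERATION BOUND FOR TWO-STAGE STOCHASTIC INTEGER PROGRAMS WITH FIXED FIRST-STAGE DIMENSION AND RECOURSE OF BOUNDED FRACTIONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with finitely many scenarios, $n_1$ general integer variables in the first stage, and integer or mixed-integer recourse. In the pure integer case, Zhang and Küçükyavuz showed that Benders' method with parametric Gomory cuts terminates finitely. We give a decomposition algorithm with an explicit iteration bound. Suppose that the data are integral, and that a known integer $\kappa$ clears the denominators in the inverse of every nonsingular submatrix of the recourse matrices. Then the algorithm finds an exact optimum in $(s\kappa)^{O(n_1)}$ iterations, where $s$ is the sum of the dimensions and the number of scenarios. The bound does not involve the costs, probabilities, right-hand sides or technology matrices, and it requires neither boundedness nor relatively complete recourse. An iteration solves each scenario subproblem once and returns one cut. For fixed $n_1$, all other work is polynomial in $\kappa$ and the input size. We also show that single-cut methods with linear cuts, including those of Zhang and Küçükyavuz, can need $2^{-n_1}$ optimality cuts per feasible first-stage solution, already for $\kappa=2$ and two scenarios.

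**Key words.** Two-stage stochastic integer programs, Benders' decomposition, lattice cuts, iteration complexity

## 1. Introduction.

We consider two-stage stochastic integer programs (SIP) in which a vector $x$ of general integer variables is chosen first. A scenario $\omega\in\Omega$ then occurs with probability $p_\omega$, and a recourse vector $y$ is chosen in response. The problem is

$$\min\Big\{F(x):=c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega):\ x\in X\Big\},\qquad X:=\{x\in\mathbb Z_+^{n_1}:Ax\le b\},\tag{1.1}$$

where

$$f(x,\omega):=\min\{g(\omega)^\top y:\ W(\omega)y\le r(\omega)-T(\omega)x,\ y\in\mathcal Y\}.\tag{1.2}$$

Here $\mathcal Y:=\{y\in\mathbb R^{n_2}:y_j\in\mathbb Z \text{ for } j\in J\}$ for a given index set $J$, and $A$ has $a$ rows. The system in (1.2) has $n:=t+n_2$ rows, namely $t\ge1$ structural constraints followed by $-y\le0$. The costs are not included in $W(\omega)$. We write $L$ for the encoding length of the instance. The following assumptions correspond to those of [26].

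(A1) The data $c,A,b,g(\omega),W(\omega),T(\omega),r(\omega)$ are integral, and the $p_\omega$ are positive rationals.

(A2) The linear relaxation of $X$ is bounded.

(A3) $f(x,\omega)>-\infty$ on $X\times\Omega$.

(A4) $f(x,\omega)<+\infty$ on $X\times\Omega$.

(A5) The number of scenarios $m:=|\Omega|$ is finite.

Assumptions (A2)–(A4) are removed in Corollary 3.5.

Our bounds depend on the recourse matrices through one parameter. An integer matrix is *$\kappa$-regular* [1] if $\kappa B^{-1}$ is integral for each of its nonsingular square submatrices $B$. Every integer matrix is $\kappa$-regular for the least common multiple of its nonzero subdeterminants, but much smaller values may suffice. Totally unimodular matrices have $\kappa=1$. Incidence matrices of undirected graphs have $\kappa=2$, although their subdeterminants can be exponentially large. Throughout, we are given a positive integer $\kappa$ for which all $W(\omega)$ are $\kappa$-regular.

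Zhang and Küçükyavuz [26, Theorem 3.2] prove that, for pure integer recourse, their decomposition algorithm stops after finitely many iterations. The bound in their proof is a sum over all integer points of the master problem. In this paper, we give an algorithm that stops after

$$\big(n_1\,n\,\kappa\,(a+m)\big)^{O(n_1)}\tag{1.3}$$

iterations (Theorem 3.4). For fixed $n_1$ and $\kappa$, this bound is strongly polynomial: it is polynomial in the dimensions and contains no other numerical data. The second stage may have any size, and all of its data may be random. No bound of this kind holds for the algorithms of [26] (Proposition 4.1).

The bound counts iterations, not arithmetic operations. Our iterations solve the scenario subproblems to optimality, whereas those of [26] solve only linear programs. For pure integer recourse, however, each subproblem can be solved with a number of Gomory cuts that depends only on $n$ and $\kappa$ (Corollary 3.6).

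### 1.1. Literature Review.

Gade et al. [13] introduce parametric Gomory cuts into Benders' method [4] for binary first-stage variables, and Zhang and Küçükyavuz [26] extend the approach to general integers. Qi and Sen [22] allow mixed-integer recourse by combining branching with disjunctive cuts. Other convergent methods use binarization [27], scaled cuts [25], or nonconvex cuts centered at the trial point [2, 10]. Their convergence proofs give no bound that is independent of the range of $x$.

A second line of work exploits periodicity, which goes back to Gomory [15] and to the group duals of Bell and Shapiro [3]. Cslovjecsek et al. [8] enumerate residue classes of $x$ to decide feasibility when $T(\omega)$ has large entries, and Eisenbrand and Rothvoss [11] extend this to optimization. Ligthart [19] proves that integer value functions with separable convex costs are convex on residue classes. Koutecký et al. [17] show that midpoint convexity suffices for this purpose.

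The last two papers give the strongest earlier bounds that we know. For pure integer recourse, their results yield a modulus $M'=O(n_1n\kappa)$ and an algorithm with $(M')^{n_1}2^{O(n_1^2\log n_1)}\log\rho$ evaluations of $F$, where $\rho$ bounds the range of $x$ [17, Lemmas 6 and 7]. The dependence on $\rho$ is removed in [17, Corollary 8] when the entries of $A$ and $T(\omega)$ are also bounded. Our bound (1.3) removes it for arbitrary $A$ and $T(\omega)$, at the price of a larger polynomial in the dimensions and $\kappa$. For linear programs with a fixed number of arbitrary columns, strongly polynomial results are due to Norton et al. [20].

Qu et al. [23] introduce *lattice cuts*, whose intercept depends on the residue class of $x$. They observe that convexity on a class implies the existence of a tight lattice cut. Their algorithm searches for slopes by solving further integer programs, and it relies on hinge cuts for finite convergence on bounded domains. Our cuts belong to their family. What we add is a formula for a cut that is always tight, obtained from one optimal recourse solution and $2n$ linear programs. The coefficients of this cut are low-degree polynomials in the data, and the proof of (1.3) rests on that fact.

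Our master problem uses centroids and flat directions, as in Lenstra [18] and Oertel et al. [21]. Its analysis extends a lemma of Goemans, used by Radzik [24] for Newton's method, from numbers to polytopes. The choice of trial levels is related to the look-ahead step of Dadush et al. [9]. To our knowledge, (1.3) is the first strongly polynomial iteration bound for general integer first-stage variables and integer recourse with fixed $n_1$ and $\kappa$.

## 2. A Decomposition Algorithm with Parametric Lattice Cuts.

We first derive the cuts for one scenario and then describe how the trial points are chosen. Set

$$G:=n_2\kappa,\qquad \nu:=2n(n_2+1)G,\qquad M:=\kappa\nu .$$

### 2.1. Parametric Lattice Cuts.

We fix a scenario and omit $\omega$. Let $W_i$ be the $i$th row of $W$. A *basis* is a nonsingular submatrix formed by $n_2$ rows of $W$. A vector $u$ *conforms* to $u'$ if each $u_i$ is zero or has the sign of $u_i'$. Part (c) below adapts the argument of Cook et al. [7].

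**LEMMA 2.1.**

(a) *Appending a signed unit row or column preserves $\kappa$-regularity.*

(b) *For every basis $B$, the entries of $\kappa WB^{-1}$ are integers of absolute value at most $\kappa^2$.*

(c) *Every $z\in\mathcal Y$ is a finite sum of vectors $z^l\in\mathcal Y$ such that $Wz^l$ conforms to $Wz$ and $\|Wz^l\|_\infty\le G$.*

*Proof.* (a) Up to permutations, a nonsingular submatrix containing the new row has the form $\begin{bmatrix}B&u\\0&\pm1\end{bmatrix}$. Its inverse is $\begin{bmatrix}B^{-1}&\mp B^{-1}u\\0&\pm1\end{bmatrix}$, which becomes integral when multiplied by $\kappa$. Columns are treated by transposition.

(b) Integrality is immediate. A nonzero entry of $WB^{-1}$ equals $\det B'/\det B$ for a basis $B'$ that differs from $B$ in one row. Its reciprocal is an entry of $W(B')^{-1}$, and hence a nonzero multiple of $1/\kappa$. So the entry is at most $\kappa$ in absolute value.

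(c) The cone of all $v$ such that $Wv$ conforms to $Wz$ is pointed. If $v$ spans an extreme ray, then $n_2-1$ linearly independent rows vanish on $v$. Together with a row maximizing $|W_iv|$, they form a basis $B$. Scale $v$ so that $\|Wv\|_\infty=\kappa$. Then $v$ is a signed column of $\kappa B^{-1}$, so it is integral.

By Carathéodory's theorem, $z=\sum_k\lambda_kv^k$ for at most $n_2$ such vectors, with $\lambda_k\geq0$. Take $\lfloor\lambda_k\rfloor$ copies of each $v^k$, together with the remainder $\sum_k(\lambda_k-\lfloor\lambda_k\rfloor)v^k\in\mathcal Y$. □

Let $\hat h\in\mathbb Z^n$, and suppose that $\min\{g^\top y:Wy\le\hat h,\ y\in\mathcal Y\}$ is finite. The minimum is attained because the data are rational [6]. Choose an optimal $\hat y$ that is a vertex of the polyhedron obtained by fixing its integer components. Because $W$ contains the rows of the negative identity matrix, $\hat y$ is determined by a basis and an integral right-hand side. Hence $\kappa\hat y$ is integral. Define

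$$\hat s:=\hat h-W\hat y,\qquad I:=\{i:\hat s_i<G\},\qquad \Lambda:=G\kappa^2\|g\|_1 .$$

The next lemma shows that the rows outside $I$ can be dropped, and that the rows in $I$ can be penalized.

**LEMMA 2.2.** *For all $y\in\mathcal Y$, we have $g^\top y+\Lambda\sum_{i\in I}(W_iy-\hat h_i)^+\ge g^\top\hat y$.*

*Proof.* Let $P(z):=g^\top z+\Lambda\sum_{i\in I}(W_iz-\hat s_i)^+$. We must show that $P\ge0$ on $\mathcal Y$. For numbers $\alpha_l$ of the same sign, $(\sum_l\alpha_l-\hat s_i)^+\ge\sum_l(\alpha_l-\hat s_i)^+$. By Lemma 2.1(c), it therefore suffices to consider $z$ with $\|Wz\|_\infty\le G$.

Fix the components of $z$ in $J$, and minimize $P$ over the resulting polytope. Some minimizer is determined by $n_2$ independent equations of the form $W_iz\in\{-G,G,\hat s_i\}$ or $z_j=\text{integer}$. Up to signs, their matrix is a basis, and $\kappa\hat s$ is integral. So $\kappa^2z$ is integral for this minimizer.

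If $W_iz\le\hat s_i$ for all $i\in I$, then $\hat y+z$ is feasible, and $P(z)=g^\top z\ge0$. Otherwise $W_iz-\hat s_i\ge\kappa^{-2}$ for some $i\in I$. Because $\|z\|_\infty\le G$, we obtain $P(z)\ge-G\|g\|_1+\Lambda\kappa^{-2}=0$. □

Consider the polytope

$$\Pi:=\{\pi\in\mathbb R^n:\ W^\top\pi=-g,\quad 0\le\pi_i\le\Lambda\ (i\in I),\quad \pi_i=0\ (i\notin I)\}.$$

The function $P$ is Lipschitz and nonnegative on $\mathbb Z^{n_2}$, so it is bounded below on $\mathbb R^{n_2}$. By linear programming duality, $\Pi\neq\emptyset$, and for all $q\in\mathbb R^n$,

$$\varphi(q):=\min_{v\in\mathbb R^{n_2}}\Big\{g^\top v+\Lambda\sum_{i\in I}(W_iv-q_i)^+\Big\}=\max_{\pi\in\Pi}\,(-\pi^\top q).\tag{2.1}$$

For each $i$, choose a vertex of $\Pi$ that minimizes $\pi_i$ and one that maximizes it. Let $\bar\pi$ be the average of these $2n$ vertices.

**PROPOSITION 2.3.** *Let $h\in\mathbb Z^n$ with $h\equiv\hat h\pmod M$. Then every $y\in\mathcal Y$ with $Wy\le h$ satisfies*

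$$g^\top y\ge-\bar\pi^\top h+\bar\pi^\top\hat s.\tag{2.2}$$

*Equality holds for $(h,y)=(\hat h,\hat y)$.*

*Proof.* The equality follows from $W^\top\bar\pi=-g$. Write $h=\hat h+Mq$ with $q$ integral. Let $s:=h-Wy\ge0$ and $e:=s-\hat s$.

First, we decompose $y-\hat y$. The pointed cone

$$\{(v,\tau):\tau\ge0,\ \ \tau q-Wv\text{ conforms to }e\}$$

contains $(y-\hat y,M)$. Write this point as $\sum_k\lambda_k(v^k,\tau_k)$, with at most $n_2+1$ extreme rays and $\lambda_k\ge0$. A ray with $\tau_k>0$ satisfies $Bv^k=\tau_kq_B$ for some basis $B$. We scale it so that $\tau_k=\kappa$, which makes $v^k$ integral. The multipliers of these rays sum to $\nu$. The vectors $e^k:=\tau_kq-Wv^k$ conform to $e$ and satisfy $\sum_k\lambda_ke^k=e$.

Call $k$ *heavy* if $\tau_k=\kappa$ and $\lambda_k\ge G$. For heavy $k$ and $i\in I$, we have $e_i^k\ge0$. Indeed, $e^k_i\le-1$ would give $s_i=\hat s_i+e_i\le\hat s_i-G<0$. Hence (2.1) yields $g^\top v^k\ge\kappa\varphi(q)$ for heavy $k$. Put

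$$y':=y-\sum_{k\text{ heavy}}\lfloor\lambda_k\rfloor v^k\in\mathcal Y,\qquad R:=\nu-\sum_{k\text{ heavy}}\lfloor\lambda_k\rfloor .$$

Then $R$ is an integer with $0\le R\le(n_2+1)G$. Moreover,

$$\hat h+R\kappa q-Wy'=s-\sum_{k\text{ heavy}}\lfloor\lambda_k\rfloor e^k\ge0,$$

because each component lies between $\hat s_i$ and $s_i$.

Second, we cancel the remaining term $R\kappa q$. The objective defining $\varphi(-\kappa q)$ is linear on each cell of the arrangement of the $n$ hyperplanes $W_iv=-\kappa q_i$. These cells are pointed, so the minimum is attained at a vertex $v'=-\kappa B^{-1}q_B$, which is integral. We have $W(y'+Rv')-\hat h\le R(Wv'+\kappa q)$. Applying Lemma 2.2 to $y'+Rv'$ gives

$$g^\top\hat y\le g^\top y-(\nu-R)\kappa\,\varphi(q)+R\kappa\,\varphi(-q).\tag{2.3}$$

Third, we use the choice of $\bar\pi$. Let $[l_i,u_i]$ be the range of $\pi_i$ on $\Pi$. By construction,

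$$u_i+(2n-1)l_i\le2n\bar\pi_i\le l_i+(2n-1)u_i .$$

Thus, for every $\pi\in\Pi$, the point $(2n\bar\pi-\pi)/(2n-1)$ has its $i$th component in $[l_i,u_i]$. It also satisfies the equations of $\Pi$, so it lies in $\Pi$. Consequently, the nonnegative numbers

$$\alpha:=\varphi(q)+\bar\pi^\top q=\max_{\pi\in\Pi}(\bar\pi-\pi)^\top q,\qquad \beta:=\varphi(-q)-\bar\pi^\top q=\max_{\pi\in\Pi}(\pi-\bar\pi)^\top q$$

satisfy $\beta\le(2n-1)\alpha$. Because $\nu-R\ge(2n-1)R$, inequality (2.3) gives

$$g^\top\hat y\le g^\top y+M\bar\pi^\top q-\kappa\big[(\nu-R)\alpha-R\beta\big]\le g^\top y+\bar\pi^\top(h-\hat h).$$

This is (2.2). □

Given $\hat x\in X$, we apply the construction to each scenario with $\hat h=r(\omega)-T(\omega)\hat x$, and define

$$\ell_{\hat x}(x):=c^\top x+\sum_{\omega\in\Omega}p_\omega\,\bar\pi(\omega)^\top\big(T(\omega)x-r(\omega)+\hat s(\omega)\big).\tag{2.4}$$

By Proposition 2.3, $\ell_{\hat x}(\hat x)=F(\hat x)$, and $\ell_{\hat x}(x)\le F(x)$ for all $x\in X$ with $x\equiv\hat x\pmod M$. We call $\theta\ge\ell_{\hat x}(x)$ the *parametric lattice cut* at $\hat x$. An *iteration* is the computation of one such cut.

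**Example 1.** *Let $f(x)=\min\{7y_1+5y_2:3y_1+2y_2\ge x,\ y\in\mathbb Z_+^2\}$ and $\hat x=1$. Here $\kappa=6$, $\hat y=(0,1)$ and $f(1)=5$. The linear relaxation has slope $7/3$. Raising its Benders cut until it is tight at $\hat x$ gives the value $5+7k$ at $x=1+3k$, whereas $f(1+3k)\le3+7k$ for $k\ge1$. So the raised cut is invalid on the residue class of $\hat x$ for every modulus.*

*In our construction, $\hat s=(1,0,1)$ and $\Pi=\{(\pi_1,7-3\pi_1,5-2\pi_1):0\le\pi_1\le7/3\}$. Hence $\bar\pi=(7/6,7/2,8/3)$. The resulting cut $f(x)\ge(7x+23)/6$ is tight at $\hat x$ and valid for $x\equiv1\pmod M$.*

### 2.2. A Level Based Decomposition Algorithm.

For a nonempty polytope $K\subset\mathbb R^d$, let

$$w(K,u):=\max_{z\in K}u^\top z-\min_{z\in K}u^\top z,\qquad w(K):=\min_{u\in\mathbb Z^d\setminus\{0\}}w(K,u),$$

and let $w(\emptyset):=0$. We use two classical facts.

- There is an integer $\gamma=O(n_1^2)$ such that every convex body of dimension $d\le n_1$ without integer points has lattice width $w(K)\le\gamma$ [16].
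- The centroid $\bar z$ of a full-dimensional $K$ satisfies $\max_{z\in K}u^\top(z-\bar z)\ge w(K,u)/(d+1)$ for every $u$.

Let $\Theta$ be an integer with $|F(x)|<\Theta$ on $X$. Standard size estimates [6] provide such an integer with encoding length polynomial in $L$.

A *node* is a set $\{x^0+Vz:z\in\mathbb Z^d\}$ contained in one residue class modulo $M$, where $x^0$ and $V$ are integral and $V$ has rank $d$. Its master polytope $E$ consists of all $(z,\theta)\in\mathbb R^{d+1}$ such that, with $x=x^0+Vz$,

$$Ax\le b,\qquad x\ge0,\qquad -\Theta\le\theta\le\Theta,\qquad \theta\ge\ell_{\hat x}(x)\ \text{ for all cuts generated so far in this class.}$$

We call $\theta$ the *height* of $(z,\theta)$. The level sets $K(\lambda):=\{z:(z,\lambda)\in E\}$ increase with $\lambda$ for $\lambda\le\Theta$, and they shrink as cuts are added.

At each node, Algorithm 1 keeps a *bracket* $(\lambda^-,\lambda^+)$ such that

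$$w(K(\lambda^-))\le2\gamma\qquad\text{and}\qquad UB\le\lambda^+,\tag{2.5}$$

where $UB$ is the incumbent value. It adds cuts until $K(\lambda^+)$ is flat, and then it branches.

**Algorithm 1: Solving the SIP**

Set $UB\leftarrow\Theta$. Start with the $M^{n_1}$ residue classes as nodes. Process the nodes one at a time as follows, and return the incumbent when none is left.

- **Step 0.** If $d=0$, evaluate $F(x^0)$ provided that $x^0\in X$, update the incumbent, and close the node. Otherwise set $(\lambda^-,\lambda^+)\leftarrow(-\Theta-1,\Theta)$.
- **Step 1.** If $E$ has no point of height less than $\lambda^+$, close the node. Otherwise, if $w(K(\lambda^+))\le4\gamma$, choose a primitive $u$ attaining this width, and replace the node by its sections $u^\top z=k$, $k\in\mathbb Z$, that meet $K(\lambda^+)$. If neither case applies, go to Step 3 when $E$ has a vertex with height in the open bracket, and to Step 2 when it has none.
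- **Step 2.** Let $\lambda=\lambda^-+2^{-j}(\lambda^+-\lambda^-)$, where $j$ is the least nonnegative integer for which $w(K(\lambda))\le4\gamma$. Call Algorithm 2 at level $\lambda$, and go to Step 1.
- **Step 3.** Choose a vertex height $\mu$ in the open bracket. Let $\delta$ be its distance from the height chosen in the previous execution of Step 3 at this node, with $\delta=0$ the first time. For each $\lambda=\mu+j\delta/2$, $j=-4,\dots,4$, that lies in the open bracket when its turn comes:
  - call Algorithm 2 at level $\lambda$ as long as $\lambda<\lambda^+$ and $w(K(\lambda))>2\gamma$;
  - if afterwards $\lambda<\lambda^+$, set $\lambda^-\leftarrow\lambda$.

  Then go to Step 1.

**Algorithm 2: Probing a level $\lambda$**

1. Let $\bar z$ be the centroid of $K(\lambda)$. Find an integer point $\hat z\in\frac12(\bar z+K(\lambda))$, and set $\hat x=x^0+V\hat z$.
2. Solve the scenario subproblems at $\hat x$, update the incumbent, and add the cut (2.4).
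3. If $F(\hat x)\le\lambda$, set $\lambda^+\leftarrow\lambda$ (*success*). Otherwise the probe is a *failure*.

Both conditions in (2.5) hold initially and are preserved by every update. The next two lemmas show that the steps are well defined. Let $\eta:=1/(2n_1+2)$.

**LEMMA 2.4.** *Let $K=K(\lambda)$ satisfy $w(K)>2\gamma$. Then the point $\hat z$ in Algorithm 2 exists, and $\hat x\in X$. If the probe fails and the new level set $K'$ is nonempty, then some $u$ satisfies $w(K,u)>0$ and $w(K',u)\le(1-\eta)w(K,u)$.*

*Proof.* The rational polytope $K$ has positive lattice width, so it is full-dimensional. The body $\frac12(\bar z+K)\subseteq K$ has lattice width greater than $\gamma$, so it contains an integer point.

Let $u$ be the gradient of the new cut with respect to $z$. After a failure, $\ell_{\hat x}(\hat x)>\lambda$, so all $z\in K'$ satisfy $u^\top z<u^\top\hat z$. In particular, $u\ne0$ and $w(K,u)>0$. Finally,

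$$u^\top\hat z\le\tfrac12\big(u^\top\bar z+\max_{z\in K}u^\top z\big)\le\max_{z\in K}u^\top z-\eta\,w(K,u).\qquad\square$$

**LEMMA 2.5.** *At the start of Step 2, the sets $K(\lambda^-)$ and $K(\lambda^+)$ are nonempty. For all $u$ and $\tau\in[0,1]$,*

$$w\big(K(\lambda^-+\tau(\lambda^+-\lambda^-)),u\big)=(1-\tau)\,w(K(\lambda^-),u)+\tau\,w(K(\lambda^+),u).\tag{2.6}$$

*The level $\lambda$ in Step 2 exists, lies in the open bracket, and satisfies $w(K(\lambda))>2\gamma$.*

*Proof.* A lowest vertex of $E$ has height less than $\lambda^+$, and hence at most $\lambda^-$. So both sets are nonempty. The image of $E$ under $(z,\theta)\mapsto(u^\top z,\theta)$ has no vertex with height in the open bracket. Its two sides are therefore straight over the bracket, which proves (2.6).

Let $\sigma(\tau)$ be the minimum of (2.6) over $u\in\mathbb Z^d\setminus\{0\}$. Then $\sigma(1)>4\gamma$. By (2.5), $\sigma(\tau)\le4\gamma$ for small $\tau$. Thus $j$ exists and $j\ge1$. Equation (2.6) also gives $\sigma(2\tau)\le2\sigma(\tau)$ for $\tau\le1/2$. Hence $\sigma(2^{-j})\ge\sigma(2^{1-j})/2>2\gamma$. □

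## 3. Polynomial Convergence.

A failed probe shrinks a width by the factor $1-\eta$. The usual argument compares the first and last volumes, which gives a bound that depends on the encoding length. We show instead that the polytopes built from our cuts can pass through only polynomially many orders of magnitude, however large the data are.

Fix $\xi\in\mathbb R^N$ and positive integers $d,D,H$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. A number is *$(D,H)$-simple* if it is the value at $\xi$ of an integer polynomial of degree at most $D$ and norm at most $H$. A vector is *$(D,H)$-rational* if it equals $v/\sigma$, where $\sigma\ne0$ and all entries of $v$ are $(D,H)$-simple. A difference of two $(D,H)$-rational vectors is $(2D,2H^2)$-rational. Let

$$S(D,H):=\big\lceil\big(3d(N+1)^D\log_2(3H)\big)^2\big\rceil .$$

The first lemma is a variant of Goemans' lemma [24].

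**LEMMA 3.1.** *Let $S=S(D,H)$.*

(a) *If $k$ vectors in $\mathbb R^d$ have $(D,H)$-simple entries and $2^k$ distinct subset sums, then $k\le S$.*

(b) *The quantity $\lfloor\log_2|\sigma|\rfloor$ takes at most $2S$ values on the nonzero $(D,H)$-simple numbers $\sigma$.*

*Proof.* (a) There are at most $(N+1)^D$ monomials. A subset sum is therefore determined by $d(N+1)^D$ integers in $[-kH,kH]$, so

$$k\le d(N+1)^D\log_2(3kH)\le3d(N+1)^D\sqrt k\,\log_2(3H).$$

(b) List the values in increasing order, and choose a representative $\sigma$ for every second one. Each representative is more than twice the preceding one in absolute value, so their subset sums are distinct. Now apply (a). □

**LEMMA 3.2.** *Let $P_0\supseteq\dots\supseteq P_k$ be nonempty polytopes in $\mathbb R^d$ with $(D,H)$-rational vertices. Suppose that for each $i\ge1$, some $u_i$ satisfies $w(P_{i-1},u_i)>0$ and $w(P_i,u_i)\le(1-\eta)w(P_{i-1},u_i)$. Then*

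$$k\le(d+1)(2S^2+1)\,j,\qquad\text{where } S:=S(2D,2H^2),\quad j:=\big\lceil(3/\eta)^d\,d\ln(4S)\big\rceil .$$

*Proof.* The sets $C_i:=P_i-P_i$ are nested and symmetric about the origin, and their vertices are $(2D,2H^2)$-rational. Their dimension takes at most $d+1$ values. It therefore suffices to show that it cannot remain constant for $(2S^2+1)j$ steps. Suppose that it does, starting at $C_0$. The common dimension is positive, and we measure volume in the common linear span.

Let $e\in C_{i-1}$ maximize $u_i^\top e$, so that $u_i^\top e=w(P_{i-1},u_i)$. The set $(1-\eta/3)e+(\eta/3)C_{i-1}$ lies in $C_{i-1}$. On this set, $u_i^\top z\ge(1-2\eta/3)\,u_i^\top e$, so it is disjoint from $C_i$. Hence

$$\operatorname{vol}C_i\le\big(1-(\eta/3)^d\big)\operatorname{vol}C_{i-1},$$

and $j$ steps multiply the volume by at most $(4S)^{-d}$. It follows that for $l=1,\dots,2S^2+1$, the polytope $C_{(l-1)j}$ has a vertex $e^l\notin2S\,C_{lj}$.

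Write $e^l=v^l/\sigma_l$ with simple numerator and denominator. By Lemma 3.1(b), some $S+1$ of these indices have the same value of $\lfloor\log_2|\sigma_l|\rfloor$. By Lemma 3.1(a), their numerators satisfy a nontrivial relation $\sum_l\epsilon_lv^l=0$ with $\epsilon_l\in\{0,\pm1\}$. If $l_0$ is the first index with $\epsilon_{l_0}\ne0$, then

$$e^{l_0}=\pm\sum_{l>l_0}\epsilon_l\,\frac{\sigma_l}{\sigma_{l_0}}\,e^l .$$

The sum has at most $S$ terms, each of which lies in $2C_{l_0j}$. Thus $e^{l_0}\in2S\,C_{l_0j}$, a contradiction. □

Define

$$\mathcal B:=(n_1n\kappa)^{O(n_1)}\cdot\min\{(a+m)^{O(n_1)},\ L^{O(1)}\},$$

where all implied constants are absolute.

**LEMMA 3.3.** *At each node, Algorithm 1 executes at most $\mathcal B$ steps and probes.*

*Proof.* We first show that Lemma 3.2 applies to the polytopes at the node, and then we count.

*The coefficients of the cuts.* Let $\pi$ be a vertex of $\Pi$. The rows $W_i$ with $0<\pi_i<\Lambda$ are linearly independent, and we extend them to a basis $B$. The remaining components of $\pi$ are $0$ or $\Lambda$, and

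$$\pi_B^\top=-\Big(g^\top+\sum_{i\notin B}\pi_iW_i\Big)B^{-1}.$$

The matrix $-B^{-1}$ is a submatrix of $WB^{-1}$. By Lemma 2.1(b), each $\kappa\pi_i$ is thus an integer linear form in $(g,\Lambda)$ of norm at most $2n\kappa^2$.

For $i\in I$, the number $\kappa\hat s_i$ is an integer in $[0,n_2\kappa^2)$. For $i\notin I$, we have $\bar\pi_i=0$. Hence the coefficients of $2n\kappa^2\ell_{\hat x}$ are integer polynomials of degree at most 3 and norm $(mn\kappa)^{O(1)}$ in the entries of $c,p,g,\Lambda,T,r$. These degree and norm bounds do not depend on $\hat x$.

*The vertices.* Let $\xi$ list these entries together with $A,b,\Theta,x^0,V$ and two arbitrary levels. The inequalities defining $E$, and those defining $K(\lambda)$ at the two levels, can be scaled to have coefficients of degree at most 4 and norm $(n_1mn\kappa)^{O(1)}$. By Cramer's rule, their vertices and the differences of vertex heights are $(D,H)$-rational, with

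$$N=(n_1n(a+m))^{O(1)},\qquad D=O(n_1),\qquad\log H=O(n_1\log(n_1mn\kappa)).$$

Alternatively, let $\xi$ list only $x^0$, $V$ and the two levels. After we clear the denominators of $p$, all other data are integer constants. Then $N=O(n_1^2)$, $D=O(n_1)$ and $\log H=(L+\log\kappa)^{O(1)}$.

Let $\Phi$ be the smaller of the two bounds that Lemma 3.2 gives for these choices, with dimension $n_1$. It does not depend on the values of the levels. Every fixed power of $\Phi$ is at most $\mathcal B$, for suitable implied constants.

*Probes in Step 3.* At one level $\lambda$, every probe except the last fails and leaves $K(\lambda)$ nonempty. By Lemmas 2.4 and 3.2, there are at most $\Phi+1$ probes. So one execution of Step 3 makes at most $9(\Phi+1)$ probes.

*Consecutive executions of Step 2.* After a success in Step 2, the node is closed or replaced in Step 1. Hence, in a run of consecutive executions, all but the last are failures, and they leave the bracket unchanged. For each of these, (2.6) holds both before and after the new cut is added.

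By Lemma 2.4, the left side of (2.6) is positive for some $u$ and shrinks by the factor $1-\eta$. So at least one of $w(K(\lambda^-),u)$ and $w(K(\lambda^+),u)$ is positive and shrinks by that factor. We assign the execution to that endpoint. The level sets at each endpoint are nested, so Lemma 3.2 allows at most $\Phi$ executions for each. A run therefore has length at most $2\Phi+1$.

*Executions of Step 3.* Let $\mu_i$ and $\delta_i$ be the values in the $i$th execution. Afterwards, none of its nine levels lies in the open bracket. In particular, $\delta_i>0$ for $i\ge2$. Lemma 3.2, applied to the intervals $[0,\delta_i]$, shows that any sequence of these numbers in which each is at most half of the preceding one has at most $\Phi+1$ terms.

After execution $i\ge2$, one of two cases holds.

(i) The open bracket lies between two consecutive levels of this execution. Its length is then at most $\delta_i/2$, so $\delta_{i'}\le\delta_i/2$ for all $i'\ge i+2$. Taking every second execution of this type gives a halving sequence. Thus case (i) occurs at most $2\Phi+2$ times.

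(ii) The open bracket is disjoint from $[\mu_i-2\delta_i,\mu_i+2\delta_i]$. Then $\delta_{i+1}\ge2\delta_i$ if there is another execution. Reading the sequence backwards shows that case (ii) occurs at most $\Phi+1$ times in a row.

Step 3 is therefore executed $O(\Phi^2)$ times. There is at most one run of Step 2 before, between and after these executions. The total number of steps and probes is $O(\Phi^3)$. □

**THEOREM 3.4.** *Suppose that (A1)–(A5) hold and that all recourse matrices are $\kappa$-regular. Then Algorithm 1 finds an optimal solution of (1.1)–(1.2), or shows that $X=\emptyset$, in at most*

$$(n_1n\kappa)^{O(n_1)}\cdot\min\{(a+m)^{O(n_1)},\ L^{O(1)}\}$$

*iterations. For fixed $n_1$, its running time is polynomial in $L$ and $\kappa$, apart from solving (1.2) once per scenario and iteration.*

*Proof.* A node of dimension $d$ has at most $4\gamma+1$ children, each of dimension $d-1$. So there are at most $M^{n_1}(4\gamma+2)^{n_1}=(n_1n\kappa)^{O(n_1)}$ nodes. Lemma 3.3 gives the iteration bound.

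To prove optimality, suppose that some $x\in X$ has $F(x)$ less than the final value of $UB$. Consider a node of positive dimension that contains $x=x^0+Vz$. By Proposition 2.3, $(z,F(x))\in E$ at all times, and $F(x)<\lambda^+$ by (2.5). Thus the node is not closed in Step 1, and $z\in K(\lambda^+)$, so $x$ belongs to a child. By induction, $x$ is evaluated at a node of dimension zero, a contradiction. If $X\neq\emptyset$, it follows that $UB<\Theta$ and that the incumbent is optimal.

Now fix $n_1$. Given an optimal recourse solution, $\hat y$ and $\bar\pi$ are found by $2n+1$ linear programs. The cuts and the vertex heights have polynomial size, regardless of the iteration in which they arise. The same is then true of the levels in Step 3.

In Step 2, it suffices that $2^{-j}w(K(\lambda^+),u)\le2\gamma$ for a direction $u$ attaining $w(K(\lambda^-))$. So $j$ is polynomially bounded. This level becomes an endpoint of the bracket only when the node is about to be closed or replaced.

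Vertices and centroids of polytopes in fixed dimension can be computed in polynomial time. The point $\hat z$ and the lattice widths are obtained from mixed-integer programs of fixed dimension [18]. Because the tree has depth at most $n_1$, the descriptions of the nodes also have polynomial size. □

The first term in the minimum gives (1.3). The second gives a weakly polynomial bound of the kind available from [17, 19], so the same algorithm has both guarantees.

Because (1.3) does not depend on the size of the numbers, artificial bounds and penalties do not affect it.

**COROLLARY 3.5.** *Suppose only that (A1) and (A5) hold and that all recourse matrices are $\kappa$-regular. After polynomial-time preprocessing, Algorithm 1 finds an optimal solution, or shows that the deterministic equivalent is infeasible or unbounded, within the iteration bound of Theorem 3.4.*

*Proof.* Suppose that for some scenario no $\pi\ge0$ satisfies $W(\omega)^\top\pi=-g(\omega)$. That scenario then has an integral recession direction of negative cost, so the problem is unbounded whenever it is feasible. In this case, we set all costs to zero and only decide feasibility. We may thus assume that such a vector $\pi^0(\omega)$ of polynomial size is known for each $\omega$.

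Size estimates for rational mixed-integer programs [6] give integers $\rho_0,\rho_1$ of polynomial size with two properties.

- A finite optimal value lies in $[-\rho_0,\rho_0]$ and is attained with $\|x\|_\infty\le\rho_1$.
- An unbounded problem has a solution of value less than $-\rho_0$ with $\|x\|_\infty\le\rho_1$.

Add the bounds $x_j\le\rho_1$. Subtract artificial variables $v(\omega)\in\mathbb Z_+^t$, with unit cost $\Gamma$, from the left sides of the structural recourse constraints. By weak duality, the cost in scenario $\omega$ is at least

$$-\pi^0(\omega)^\top\big(r(\omega)-T(\omega)x\big)+\big(\Gamma-\|\pi^0(\omega)\|_\infty\big)\|v(\omega)\|_1 .$$

Hence, for a suitable integer $\Gamma$ of polynomial size, (A2)–(A4) hold, and every solution with some $v(\omega)\ne0$ has value greater than $\rho_0$. By Lemma 2.1(a), the new recourse matrices are $\kappa$-regular. The parameter $n$ at most doubles, and $a$ increases by $n_1$.

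Apply Theorem 3.4. The original problem is infeasible if no solution of value at most $\rho_0$ is found. It is unbounded if the value found is less than $-\rho_0$. Otherwise the solution found is optimal. □

As in [26], the second stage can be handled with linear programs and Gomory cuts.

**COROLLARY 3.6.** *Under the hypotheses of Theorem 3.4, suppose that all second-stage variables are integer. After polynomial-time preprocessing, each scenario subproblem can be solved by Gomory's algorithm with a number of cuts bounded by a function of $n$ and $\kappa$ alone.*

*Proof.* Let $y^*$ and $y^0$ be optimal for the subproblem and its linear relaxation, respectively. Write $y^*-y^0=\sum_k\lambda_kv^k$ as in the proof of Lemma 2.1(c), and put $v=\sum_k\lfloor\lambda_k\rfloor v^k$. By conformity, $y^*-v$ and $y^0+v$ satisfy the constraints. Hence $g^\top v\ge0$, and $y^*-v$ is an optimal integer solution within distance $G$ of $y^0$ in the maximum norm.

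After an integer translation, we may thus restrict the subproblem to $[0,2G+1]^{n_2}$. The entries of $W$ are at most $\kappa$ in absolute value. So the constraints that are not redundant for this box have right-hand sides bounded in terms of $n$ and $\kappa$.

The method of Frank and Tardos [12] replaces $g$ by an integer vector that orders the integer points of the box in the same way, and whose size is bounded in terms of $n_2$ and $G$. For given $n$ and $\kappa$, only finitely many problems can arise. Gomory's lexicographic algorithm [14] terminates on each of them. □

## 4. Lower Bounds.

We now show that Theorem 3.4 cannot be obtained by a sharper analysis of the algorithms in [26].

A *linear single-cut method* keeps a master polyhedron $\mathcal P$ in the variables $(x,\theta)$, where $\theta$ now represents the expected recourse cost. For each scenario, it also keeps a polyhedron $\mathcal S_\omega$ in $(x,\theta,y)$. These start as the linear relaxations, possibly with the bound $\theta\ge0$. The method may perform the following operations in any order.

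1. *Master cuts and branching.* Replace $\mathcal P$ by one or more polyhedra contained in it that together contain its integer points. Each child receives its own copy of the $\mathcal S_\omega$.
2. *Parametric cuts.* Add to $\mathcal S_\omega$ a linear inequality that holds whenever $(x,\theta)$ is an integer point of $\mathcal P$ and $y$ is feasible in (1.2).
3. *Optimality cuts.* Add to $\mathcal P$ a linear inequality that holds for every $(x,\theta)\in\mathcal P$ for which there are $y(\omega)$ with $(x,\theta,y(\omega))\in\mathcal S_\omega$ and $\theta\ge\sum_\omega p_\omega g(\omega)^\top y(\omega)$.

The method can stop only when no leaf has an integer point whose value $c^\top x+\theta$ is at least one below the optimum.

Both algorithms of [26] are of this type. They write $\theta$ as a difference of two nonnegative variables, and the argument below applies on the face where the second variable is zero. Aggregated Lagrangian cuts and the scaled cuts of [25] are also covered.

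**Example 2.** *Let $X=\{0,\dots,U\}^{n_1}$, $c_j=-2^j$, and $\Omega=\{0,1\}$ with equal probabilities. Let*

$$f(x,\omega)=\min\Big\{\sum_{j=1}^{n_1}2^{j+1}y_j:\ 2y_j\ge x_j+\omega\ \text{ for all }j,\ \ y\in\mathbb Z_+^{n_1}\Big\}.$$

*The recourse matrix is fixed and $2$-regular. With $c_0:=\sum_j2^j$ and $\psi(x):=\sum_{j:\,x_j\text{ odd}}2^j$, we have*

$$f(x,0)=-c^\top x+\psi(x),\qquad f(x,1)=-c^\top x+2c_0-\psi(x).$$

*Thus the expected recourse cost is $Q(x)=c_0-c^\top x$, and $F(x)=c_0$ on $X$.*

Averaging arguments are commonly used to bound the strength of a single affine cut; see, for example, [23, Proposition 1]. We use one to count cuts.

**PROPOSITION 4.1.** *On Example 2, every linear single-cut method generates at least $|X|/2^{n_1}$ optimality cuts. If the upper bounds on $x$ are removed, it does not terminate.*

*Proof.* For $x\in X$, let $\tilde x:=(x,Q(x)-1)$. This point is integral, depends affinely on $x$, and has value $c_0-1$. So it must be removed before the method stops. Operations 1 and 2 remove no such point from the union of the leaves. It suffices to show that an optimality cut removes at most $2^{n_1}$ of them.

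Let $Z$ be the set of $x$ for which $\tilde x$ lies in $\mathcal P$ and violates the cut. It is the set of integer points in a convex set. If $|Z|>2^{n_1}$, then two of its points agree modulo 2. So $Z$ contains $x$, $x':=x+v$ and $x'':=x+2v$ for some primitive vector $v$. Because $v$ has an odd entry, $\psi(x)=\psi(x'')$ and $|\psi(x)-\psi(x')|\ge2$. Consequently, one scenario $\omega$ satisfies

$$\tfrac12\big(f(x,\omega)+f(x'',\omega)\big)\le f(x',\omega)-2.$$

The points $\tilde x,\tilde x',\tilde x''$ belong to all earlier master polyhedra on this branch. Their optimal recourse solutions therefore satisfy all parametric cuts. At $\tilde x'$, use the average of the solutions for $x$ and $x''$ in scenario $\omega$, and use the optimal solution for $x'$ in the other scenario. These points lie in the scenario polyhedra and have expected cost at most $Q(x')-1$. Hence $\tilde x'$ satisfies the optimality cut, a contradiction. □

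On the same instances, Algorithm 1 needs at most $(2n_1)^{O(n_1)}$ iterations for every $U$.

Our last result concerns the exponent in Theorem 3.4. It shows that the iteration count and the work per iteration cannot both have an exponent $o(n_1)$.

**PROPOSITION 4.2.** *Unless the exponential time hypothesis fails, there is no computable function $\chi$ and algorithm that solves all instances satisfying (A1)–(A5) in time $\chi(n_1)(L\kappa)^{o(n_1)}$, even for $n_2=t=5$.*

*Proof.* Take a graph on the vertices $1,\dots,U$, and let $X=\{1,\dots,U\}^k$. For each $i<j$ and each pair $(\alpha,\beta)$ of equal or nonadjacent vertices, create a scenario that minimizes $y_5$ over $y\in\mathbb Z_+^5$ subject to

$$\alpha+1-Uy_1\le x_i\le\alpha-1+Uy_2,\qquad \beta+1-Uy_3\le x_j\le\beta-1+Uy_4,\qquad y_1+y_2+y_3+y_4-y_5\le3 .$$

Its value is 1 if $(x_i,x_j)=(\alpha,\beta)$, and 0 otherwise. With $c=0$ and equal probabilities, the optimal value is zero exactly when the graph has a $k$-clique.

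The recourse matrix is obtained from a totally unimodular matrix by multiplying four rows by $U$, so it is $U$-regular. Thus $n_1=k$ and $L\kappa=(kU)^{O(1)}$. Under the hypothesis, the $k$-clique problem has no algorithm with running time $\chi(k)U^{o(k)}$ [5]. □

## 5. Conclusion.

We strengthen the finite convergence theorem of Zhang and Küçükyavuz to an iteration bound that depends only on the dimensions, the number of scenarios, and the regularity parameter $\kappa$ of the recourse matrices. The bound is strongly polynomial for fixed $n_1$ and $\kappa$. It covers mixed-integer recourse and needs neither boundedness nor relatively complete recourse. Linear single-cut methods admit no such bound.

The result is theoretical. We have not optimized the constants in the exponent or tested the algorithm, and for general recourse matrices $\kappa$ can be exponential in the input size. It remains open whether a multi-cut version can achieve a bound that is independent of the numerical data and polylogarithmic in the number of scenarios, with polynomial work in the master problem.
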